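# Utility Noise Makes a Modified Q-Learning Algorithm Globally Optimal in Identical-Interest Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies the modified Q-learning algorithm of Wang and Pavel (2014), with constant step-sizes and no exploration, when utilities are observed in Gaussian noise. Without noise, the algorithm can stop at a profile that is not a Nash equilibrium. We show that with noise it almost surely plays globally optimal profiles with limiting frequency one, in every finite identical-interest game. After $k$ steps, a profile with optimality gap $\Delta$ has frequency $\exp(-(\Delta+o(1))\sqrt{2\log k}/s)$, for an explicit constant $s$. No parameter needs tuning. We also show that in every finite game a player's estimated best response changes $k^{\theta+o(1)}$ times, where $\theta$ is an explicit function of the inertia alone. Convergence to equilibrium does not extend to all potential games: in the prisoner's dilemma, common noise produces cooperation with frequency one.

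## 1. INTRODUCTION

Identical-interest games are the potential games, Monderer and Shapley (1996), in which all players share one utility. They model distributed optimization by agents who observe neither the objective function nor each other's actions. A Nash equilibrium of such a game can be arbitrarily worse than the optimum, and experiments show that independent Q-learners do settle on poor equilibria, Claus and Boutilier (1998).

Wang and Pavel (2014) proposed a Q-learning algorithm with constant step-sizes, in which the mixed strategy moves with inertia toward the action of highest Q-value. This strategy update is a pursuit rule, Thathachar and Sastry (1986). Their algorithm can be absorbed at an *estimated equilibrium*, which need not be a Nash equilibrium. To reach a Nash equilibrium they add a perturbation, frequency dependent step-sizes, and the assumption that players experiment one at a time. A variant appears in Hasanbeig and Pavel (2018).

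Noisy utilities are part of the motivation in Wang and Pavel (2014), but their analysis is noise-free. We ask what the *unperturbed* algorithm learns when noise is present. One might expect little, since a constant step-size never averages the noise out. Indeed, a single greedy learner with finitely many possible rewards is driven to maximin actions, Sarin and Vahid (1999). See also the "hot stove" effect of Denrell and March (2001).

Known guarantees of team optimality use mechanisms built for the purpose. Lauer and Riedmiller (2000) use optimistic updates and need deterministic rewards. Wang and Sandholm (2002) need joint actions to be observed. Safe experimentation, Marden et al. (2009), payoff-based log-linear learning, Marden and Shamma (2012), and aspiration learning, Chasparis et al. (2013), give optimality with probability close to one when experimentation is rare enough. Yongacoglu et al. (2022) treat stochastic teams by exploration phases and aspiration levels. Their almost sure result requires preset levels that separate optimal from other policies. The recent payoff-based dynamics of Donmez et al. (2026) use exploration and guarantee approximate equilibrium.

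Our main result, Theorem 9, is that under Gaussian noise none of these mechanisms is needed. The unperturbed algorithm finds the global optimum almost surely, for all step-sizes, initial conditions and noise levels, and for any correlation between the players' noises. To our knowledge, this is the first such guarantee for independent Q-learners with constant step-sizes and no exploration. We also determine the rate. It is much slower than that of bandit protocols agreed in advance, Chang et al. (2022).

The idea is as follows. A player leaves its greedy action when noise pushes that action's Q-value below the runner-up. Idle Q-values therefore sink, and as they do, good profiles are held much longer than bad ones. Optimizing through holding times is a known design principle, Chen et al. (2013), but here the holding times and their cooling schedule arise by themselves. Inertia interferes, because it occasionally replays an idle action and lifts its value. Theorem 5 finds the exponent of this effect in every finite game. The picture resembles the trap model of Bouchaud (1992), and the overshoot estimates adapt standard ideas on Gaussian extremes, Leadbetter et al. (1983).

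Section 2 gives background and Section 3 states the algorithm. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

*Notation*

| Notation | Meaning |
|---|---|
| $\mathcal A_i$, $\mathcal A$ | action set of player $i$, set of profiles |
| $a_i(k)$, $x_i(k)$, $Q_i(k)$ | action, mixed strategy and Q-vector |
| $g_i(k)$ | greedy action (estimated best response) |
| $M_i(k)$ | number of changes of $g_i$ up to time $k$ |
| $V_a(k)$ | number of plays of profile $a$ before time $k$ |
| $\mathcal F_k$ | history before the actions of step $k$ are drawn |

## 2. BACKGROUND

### 2.1 Finite games

There are $N$ players, with finite action sets, $|\mathcal A_i|\ge2$, and utilities $\mathcal U_i:\mathcal A\to\mathbb R$. The game is a potential game if, for some function $P$, each $\mathcal U_i-P$ is independent of $a_i$. It has identical interests if all $\mathcal U_i$ equal one function $\mathcal U$. In any game we write $u(a)=\min_i\mathcal U_i(a)$.

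### 2.2 Gaussian tails

Let $\Psi$ be the upper tail of the standard normal law. For $z\ge0$, the function $\Psi(z)e^{z^2/2}$ is decreasing and at most one. It is asymptotic to $1/(z\sqrt{2\pi})$ as $z\to\infty$.

## 3. THE ALGORITHM WITH NOISY UTILITIES

At step $k\ge0$ the players independently draw $a_i(k)$ from $x_i(k)$. Player $i$ observes only the reward
$$R_i(k)=\mathcal U_i(a(k))+\sigma Z_i(k).\tag{1}$$
It updates the value of the played action $j=a_i(k)$ by
$$Q_{ij}(k+1)=(1-\mu)Q_{ij}(k)+\mu R_i(k),\tag{2}$$
and leaves the other values unchanged. Then
$$x_i(k+1)=(1-\alpha)x_i(k)+\alpha\,\mathbf e_{g_i(k+1)},\tag{3}$$
where $g_i(k)$ is the least index maximizing $Q_{ij}(k)$ and $\mathbf e_j$ is a unit vector.

*Remark 3.1.* These are recursions (6)–(9) of Wang and Pavel (2014), in the order used in the proof of their Proposition 5: each strategy update sees the newest Q-values. Reading them with a one-step delay gives a different process, which we do not treat.

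**Assumption 3.1.** The constants satisfy $\alpha,\mu\in(0,1)$ and $\sigma>0$. The initial state is arbitrary and fixed. The vectors $Z(k)\in\mathbb R^N$ are i.i.d. centred Gaussian, with unit variances and any correlation matrix.

This assumption is in force throughout. It covers both independent measurements and one common reward. Define $s=\sigma\sqrt{\mu/(2-\mu)}$ and
$$\phi=\prod_{r\ge1}\bigl(1-(1-\alpha)^r\bigr),\qquad \psi=\prod_{r\ge0}\bigl(1-\alpha(1-\alpha)^r\bigr),\qquad \theta=1-\frac{\phi}{1-\psi}.\tag{4}$$
The product $\phi$ is the one in the absorption bound of Wang and Pavel (2014). Since $0<\phi<\alpha$ and $0<\psi<1-\alpha$, we have $0<\theta<1$.

In the proofs we rescale utilities so that $s=1$. Put $\lambda=1-\mu$ and $\nu=\mu\sigma=\sqrt{1-\lambda^2}$. Let $D$ bound the absolute values of all utilities and initial Q-values. Two facts are used repeatedly.

First, the actions at step $k$ remain independent with laws $x_i(k)$ when we condition on $\mathcal F_k$ and on the entire noise sequence.

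Second, the noises met by one action at its successive plays after a stopping time are i.i.d. standard normal, because each play is chosen before its noise is seen. (Append independent normals if the plays run out.) So after $r$ further plays, an action of value $q$ has value
$$\lambda^rq+d+G_r,\qquad |d|\le D,\quad G_r\sim\mathcal N(0,1-\lambda^{2r}).\tag{5}$$
Here $d$ may depend on the noise. If the plays are at steps $k,\dots,k+r-1$, then $G_r$ equals
$$W_i(k,r)=\nu\sum_{h=0}^{r-1}\lambda^{r-1-h}Z_i(k+h).$$
If, moreover, the profile is $a$ at all these steps, then $d=(1-\lambda^r)\mathcal U_i(a)$.

## 4. CONVERGENCE ANALYSIS

We first show that, in any game, the players spend almost all their time with very low idle Q-values. We then use the rare large noise excursions to reach every profile of an identical-interest game.

### 4.1 Preliminary estimates

Fix $\kappa\in(\lambda,1)$ so close to one that $(\kappa-\lambda)^2>\nu^2(1-\kappa^2)$. For a large parameter $y$, set
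$$t=t(y)=\lceil e^{(y+\log y)^2/2}\rceil,\qquad n=\lceil y^3\rceil,\qquad y_0=y^{3/4},\qquad b=\kappa y.$$
Constants $c,C>0$ do not depend on $y$ and may change between lines. Conditional estimates are uniform in the history. An event holds *with high probability* (w.h.p.) if it fails with probability $O(y^{-2})$.

For a given player we use the following terms.

- A *switch* occurs at time $k$ if $g_i(k)\ne g_i(k-1)$.
- Time $k\ge n$ is *clean* if $g_i$ is constant on $[k-n,k]$.
- The *depth* is minus the second largest Q-value.
- A *$z$-fall* occurs at time $k$ if the value just updated is below $-z$.
- An action is *stale* at time $k\ge n$ if it was never greedy in $[k-n,k]$.

Let $\zeta$ be the minimum of $t$ and the first time $k$ at which, for some player, one of the following holds:

(a) some $|Q_{ij}(k)|$ exceeds $y+2\log y$;

(b) a stale action was played at step $k-1$;

(c) a $b$-fall occurs, and either $k\le n$ or that player had another in $[k-n,k)$.

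**Proposition 1.** W.h.p. $\zeta=t$. The number $F$ of $b$-falls up to time $t$ satisfies
$$\mathbb EF\le e^{(y^2-b^2)/2+o(y^2)}.\tag{6}$$

**Proof.** Apply (5) from time zero and sum over actions and $r\le t$. This gives (6), and bounds the probability of (a) by $Ct\,e^{-(y+2\log y-2D)^2/2}=O(e^{-y})$. By (3), a player's stale actions have total probability at most $(1-\alpha)^n$. So (b) has probability at most $Nt(1-\alpha)^n$. On $\{k<\zeta\}$, (2) gives
$$\mathbb P(\text{a $b$-fall at }k+1\mid\mathcal F_k)\le e^{-(\kappa-\lambda)^2y^2/(2\nu^2)+o(y^2)}.\tag{7}$$
The probability that (c) causes $\zeta$ is at most $n(1+\mathbb EF)$ times this bound. By the choice of $\kappa$, that is at most $e^{-cy^2}$. □

Until Corollary 4.1 we fix a player $i$.

**Proposition 2.** Let $\log y\le z\le y$ and let $S$ be a stopping time. Except with conditional probability $e^{-n}$, one of the following happens within $e^{z^2/2+Cy}$ steps after $S$:

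- $\zeta$ is reached;
- $\max_jQ_{ij}(k)<-z$ at some time $k$, and $k+n$ is clean with depth greater than $z$.

**Proof.** Let $H$ be the first time from $S$ on at which $\max_jQ_{ij}<-z$. Call an action *buried* if it is stale and its value is below $-z$. Buried actions stay buried before $H\wedge\zeta$.

Put $n_0=\lceil\log^2y\rceil$ and divide time into blocks of length $n_0+n$. Let $j$ be greedy at the start $k\ge1$ of a block. Since $x_{ij}(k+r)\ge\alpha(1-\alpha)^r$, it is played $n_0$ times in a row with probability at least $e^{-Cn_0^2}$, whatever the noise. The event $W_i(k,n_0)<-z-D-1$ has probability at least $e^{-z^2/2-Cy}$. Together these put the value of $j$ below $-z$. While $j$ is not greedy, its probability decays by a factor $1-\alpha$ per step. So with further probability at least $\phi$, either $H$ occurs or $j$ is buried at the end of the block.

Fewer than $|\mathcal A_i|$ actions can be buried. Hence the expected time to $H\wedge\zeta$ is at most $e^{z^2/2+Cy}$.

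After $H$, with probability at least $\phi/2$, the player plays $g_i(H)$ for $n$ steps and all $n$ rewards exceed $-z$. Then $H+n$ is clean with depth greater than $z$. Otherwise we start again. The total expected time is at most $e^{z^2/2+Cy}$, uniformly in $S$. Apply Markov's inequality on $n$ successive intervals and enlarge $C$. □

Let $H_b$ be the first time at which $\max_jQ_{ij}<-b$. By Propositions 1 and 2, w.h.p. $H_b\le e^{b^2/2+Cy}$.

**Proposition 3.** If $H_b\le k<\zeta$, at most two entries of $Q_i(k)$ are at least $-b$.

**Proof.** Let $k_0\le k$ be the last time with $\max_jQ_{ij}<-b$. Every such time is a $b$-fall, and by (c) there is no $b$-fall in $[k_0-n,k_0)$. So any action that is greedy in this interval then has value at least $-b$, and must be the action that falls at $k_0$. Thus at most two actions are greedy during $[k_0-n,k_0]$. Between $k_0$ and $k$, any other action cannot be played before it is greedy, and cannot be greedy before it is played. Its value stays below $-b$. □

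### 4.2 Switching in arbitrary games

We divide time into *rounds*. Let $S_0$ be the first clean time, $T_m$ the first switch after $S_m$, and $S_{m+1}$ the first clean time after $T_m$. The clean times form the intervals $[S_m,T_m)$. Before $\zeta$, only the greedy action is played in such an interval, so the depth keeps its initial value $v_m$.

Suppose $S_m<\zeta$ and $v_m\le b$, and put $\bar v=\max(v_m,y_0)$. Use Proposition 2 with $z=\bar v$ and with $z=\log y$. For a fixed constant $C_0$, except with conditional probability $2e^{-n}$,
$$(T_m\wedge\zeta)-S_m\le e^{\bar v^2/2+C_0y},\qquad (S_{m+1}\wedge\zeta)-T_m\le e^{C_0y}.\tag{8}$$
It follows that, for $\bar v\le z\le b$,
$$\mathbb P(v_{m+1}\ge z,\ S_{m+1}<\zeta\mid\mathcal F_{S_m})\le e^{-(z^2-\bar v^2)/2+Cy}.\tag{9}$$
To see this, we may assume $z\ge\bar v+D+1$. One of the two best actions at $S_m$ must reach $-z$ after some number $r$ of plays. For $r>n$, (5) bounds the probability by $e^{-z^2/2+Cy}$, and (8) bounds the number of such $r$. For $r\le n$, use (5) and the inequality $(z'-\rho\bar v)^2\ge(1-\rho^2)(z'^2-\bar v^2)$ with $z'=z-D$ and $\rho=\lambda^r$.

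Let $j$ and $j'$ be the best and second-best actions at $S_m$. The round has one of three types:

- *adoption*, if $j'$ is played at steps $T_m,\dots,T_m+n-1$;
- *return*, if $j$ is played at steps $T_m,\dots,T_m+n$;
- *mixing*, otherwise.

Put $w=-Q_{ij}(T_m)$ and $\xi=(w^2-v_m^2)/2$.

**Proposition 4.** Condition on $\mathcal F_{S_m}$, with $S_m<\zeta$ and $y_0\le v_m\le b$. There is an event $E$ of probability at least $1-\exp(-y^{5/4})$, on which $w\ge v_m$, such that the following hold as $y\to\infty$.

(i) The variable $\xi$ and the type are asymptotically independent. The law of $\xi$ tends to the standard exponential law, and the three types have limiting probabilities $\phi$, $\psi$ and $1-\phi-\psi$. Also $\mathbb P(\xi>h,E)\le e^{-(1-o(1))h}$, uniformly in $h\ge0$.

(ii) On $E\cap\{S_{m+1}<\zeta\}$ we have $v_{m+1}\le w$. If also $\xi\le y$, then $v_{m+1}=v_m$ after a return, and $v_{m+1}\le(1-\mu/4)v_m$ after mixing. After an adoption, $v_{m+1}=w$ provided $w\le b$ and $S_m\ge H_b$.

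**Proof.** Write $S,T,v$ for $S_m,T_m,v_m$. Let $E_1$ be the event that $T<\infty$, only $j$ is played in $[S,T)$, and
$$|Q_{ij}(T-1)+\lambda v|\le v^{0.9}.\tag{10}$$

We first bound $\mathbb P(E_1^c)$. Another action is played before $T$ with probability at most $(1-\alpha)^n/\alpha$. Otherwise, $T\le S+n$ requires a reward of at most $-v$, which has probability at most $ne^{-cv^2}$. In each of a sequence of disjoint blocks of length $n$, the event $W_i(k,n)<-v-D-1$ forces a switch. So $T-S\le e^{v^2/2+Cy}$, except with probability $e^{-n}$.

For $r>n$, the pair $W_i(S,r-1),W_i(S,r)$ has unit variances and correlation $\lambda$, up to errors $O(\lambda^n)$. If $T=S+r$ and (10) fails, then either $W_i(S,r)\le-v-v^{0.9}/2$, or
$$W_i(S,r)\le-v+C\quad\text{and}\quad|W_i(S,r-1)-\lambda W_i(S,r)|\ge v^{0.9}/3.$$
By Gaussian regression, this has probability at most $e^{-v^2/2+Cy-cv^{1.8}}$. Summing over $r\le e^{v^2/2+Cy}$ and using $v^{1.8}\ge y^{1.35}$ gives $\mathbb P(E_1^c)\le\exp(-cy^{1.35})$.

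Next consider the overshoot. Fix a step at which $j$ is played from a value within $v^{0.9}$ of $-\lambda v$. Given the history and the current profile, the next value is $\mathcal N(-q,\nu^2)$ with $q=(\lambda^2+o(1))v$. Given that it is below $-v$, it is below $-z$, for $z\ge v$, with probability
$$\frac{\Psi((z-q)/\nu)}{\Psi((v-q)/\nu)}\le\exp\Bigl(-\frac{(z-v)(z+v-2q)}{2\nu^2}\Bigr)\le e^{-(1-o(1))(z^2-v^2)/2}.$$
For fixed $h=(z^2-v^2)/2$, the ratio tends to $e^{-h}$. Summing over the step proves the claims about the law of $\xi$.

Let $E_2$ be the event that the player's rewards exceed $-v/2$ during the $e^{C_0y}$ steps from $T$ on. It fails with probability at most $e^{C_0y-cv^2}$. Let $E$ be the intersection of $E_1$, $E_2$ and (8). On $E$, the values of $j$ and $j'$ stay at least $-w$ during these steps, so $v_{m+1}\le w$ if $S_{m+1}<\zeta$.

If $\xi\le y$, then $w=(1+o(1))v$. Any play of $j$ or $j'$ then leaves its value above $-\lambda w-\mu v/2\ge-(1-\mu/4)v$. Hence playing only $j'$ keeps $j'$ greedy, while playing only $j$ makes $j$ greedy from $T+1$ on. Since
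$$x_i(T)=(1-\alpha)\mathbf e_j+\alpha\mathbf e_{j'}+O((1-\alpha)^n),$$
these two events have probabilities $\phi+o(1)$ and $\psi+o(1)$ given $\mathcal F_T$. This proves (i).

After a return, $j'$ is still second best, with value $-v$. After an adoption, $j$ has value $-w$, and Proposition 3 makes it second best under the stated conditions. Finally, no third action overtakes $j'$ or is played before $S_{m+1}\wedge\zeta$. So in a mixing round both $j$ and $j'$ are played before $S_{m+1}$, which gives the remaining bound. □

**Theorem 5.** In every finite game, for every player $i$, almost surely
$$\lim_{k\to\infty}\frac{\log M_i(k)}{\log k}=\theta.$$

**Proof.** *Upper bound.* Fix $\gamma\in(\theta,1)$, so that $\phi/(1-\gamma)+\psi>1$. Choose $K$ such that $\phi\,\mathbb Ee^{\gamma(\xi_*\wedge K)}+\psi>1$ for a standard exponential $\xi_*$. Define
$$X_m=e^{\gamma v_m^2/2}\,\mathbf 1\{H_b\le S_m<\zeta,\ y_0\le v_m\le b\}.$$
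On $E\cap\{\xi\le y\}$, let $X_m'=X_me^{\gamma(\xi\wedge K)}$ after an adoption and $X'_m=X_m$ after a return. In all other cases let $X'_m=0$.

By Proposition 4, $\mathbb E[X_m'\mid\mathcal F_{S_m}]\ge(1+c)X_m$. Moreover, $X_m'\le X_{m+1}$ unless $S_m<\zeta\le S_{m+1}$ or $T_m<\zeta$ is a $b$-fall. There are at most $1+F$ such rounds, and always $X_m'\le Ce^{\gamma b^2/2}$. Summing over $m$ gives
$$c\,\mathbb E\sum_mX_m\le Ce^{\gamma b^2/2}(1+\mathbb EF).$$
Let $\Lambda$ denote any bound of the form $e^{(y^2-(1-\gamma)b^2)/2+o(y^2)}$. By (6) and Markov's inequality, w.h.p.
$$F+\sum_mX_m\le\Lambda.\tag{11}$$

If $v_m>b$ and $T_m<\zeta$, then $T_m$ is a $b$-fall. Hence the clean times of depth at least $y_0$ in $[H_b,t)$ form at most $\Lambda$ intervals. By Proposition 2 with $z=y_0$ and a union bound over starting times, w.h.p. all complementary intervals have length $e^{o(y^2)}$. Therefore, w.h.p.,
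$$\#\{k\in[H_b,t):k\text{ is not clean or has depth}<y_0\}\le\Lambda.\tag{12}$$
Switch times are not clean, and w.h.p. $H_b<t(y-1)$. By the Borel–Cantelli lemma, almost surely $[t(y-1),t(y))$ contains at most $\Lambda$ switches for all large integers $y$. So the upper limit in the theorem is at most $1-(1-\gamma)\kappa^2$. Let $\gamma\downarrow\theta$ and $\kappa\uparrow1$.

*Lower bound.* Fix $0<\gamma'<\gamma<\theta$, and put
$$Y_m=e^{\gamma(v_m^+\wedge b)^2/2}\,\mathbf 1\{S_m<\zeta\}.$$
We claim that $\mathbb E[Y_{m+1}\mid\mathcal F_{S_m}]\le Y_m+e^{o(y^2)}$. This is trivial if $S_m\ge\zeta$ or $v_m\ge b$. If $v_m<y_0$, it follows by integrating (9). The argument for (9) also gives $\mathbb EY_0\le e^{o(y^2)}$.

In the remaining case, choose $p>1$ with $p\gamma<1$. By (9), the conditional $p$-th moment of $Y_{m+1}/Y_m$ is at most $e^{Cy}$. By Hölder's inequality, $E^c$ contributes $o(1)$ to the mean of this ratio. On $E$ the ratio is at most $e^{\gamma\xi}$, which is uniformly integrable there. Proposition 4 thus bounds the mean by $\phi/(1-\gamma)+\psi+o(1)<1$, proving the claim.

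Let $J=\lceil e^{\gamma'b^2/2}\rceil$. By optional stopping, the probability that $Y_m=e^{\gamma b^2/2}$ for some $m\le J$ is at most $Je^{o(y^2)-\gamma b^2/2}\le e^{-cy^2}$. By Proposition 2, w.h.p. $Y_m$ takes this value for some $m$. So w.h.p. $M_i(t)\ge J$. By Borel–Cantelli, the lower limit is at least $\gamma'\kappa^2$. Let $\gamma'\uparrow\theta$ and $\kappa\uparrow1$. □

Fix $\lambda<\kappa_1<\kappa_2<\kappa$. Call a time $k<\zeta$ *settled* if it is clean, with depth at least $\kappa_2y$, for every player.

**Corollary 4.1.** There is $\eta>0$ such that w.h.p. at most $e^{(1-\eta)y^2/2}$ times before $t$ are not settled.

**Proof.** Fix a player and $\gamma\in(\theta,1)$. The times before $H_b$ and those in (12) satisfy such a bound. W.h.p. (8) holds in every round to which it applies. By (11), the number of clean times after $H_b$ with depth in $[y_0,\kappa_2y]$ is then at most
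$$e^{(1-\gamma)\kappa_2^2y^2/2+Cy}\sum_mX_m\le e^{(1-(1-\gamma)(\kappa^2-\kappa_2^2)+o(1))y^2/2}.$$
Sum over the players. □

### 4.3 Convergence to optimal profiles

Propositions 6 and 7 still hold in every finite game. Call a $(y-1)$-fall at time $T$ *regular* if $T-n$ is settled and the profile $g(T-n)$ is played at steps $T-n,\dots,T-1$. Let $\zeta'$ be the minimum of $\zeta$ and the time of the first $(y-1)$-fall that is not regular.

Define the noise event
$$B_k=\{W_l(k,r)\ge-(1-\lambda^r)\kappa_1y\ \text{ for all players $l$ and }1\le r<n\}.$$
Suppose $k$ is settled, $a=g(k)$, and $B_k$ holds. For a given player, let $v\ge\kappa_2y$ be the minimum of $y$ and its depth. As long as $a$ is played, its greedy value at $k+r$, for $1\le r<n$, is at least
$$-\lambda^r(v+2\log y)-D-(1-\lambda^r)\kappa_1y>-v+1.$$
So on $B_k$, outside an event of conditional probability $C(1-\alpha)^n$, the profile $a$ is played for $n$ steps, with no switch or $(y-1)$-fall in $(k,k+n)$. Whenever $a$ is played for these $n$ steps,
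$$Q_{l,a_l}(k+n)=\mathcal U_l(a)+W_l(k,n)+O(y\lambda^n).\tag{13}$$

For each fixed $C$ and each player $i$, we also have
$$\mathbb P\bigl(B_k^c,\ W_i(k,n)\le-y+C\bigr)\le e^{-(1+c)y^2/2}.\tag{14}$$
Indeed, choose $\epsilon>0$ with $\lambda(1+\epsilon)<\kappa_1$. The event $W_i(k,n)<-(1+\epsilon)y$ satisfies such a bound. Given a value of $W_i(k,n)$ in $[-(1+\epsilon)y,-y+C]$, the variable $W_l(k,r)$ is Gaussian, with variance at most one and mean at least $-\lambda^{n-r}(1+\epsilon)y$. Considering $r<n/2$ and $r\ge n/2$ separately, this mean exceeds the threshold in $B_k$ by $cy$. A union bound gives (14).

**Proposition 6.** W.h.p. $\zeta'=t$.

**Proof.** By (5), a $(y-1)$-fall within the first $n$ plays of an action has probability at most $Cne^{-cy^2}$. For any other such fall before $\zeta$, say by player $i$, let $k$ be the first of the last $n$ plays of the action. The variable $G_n$ in (5), started at $k$, must be at most $-y+C$. Given $\mathcal F_k$, this has probability at most $e^{-y^2/2+Cy}$. Summing over the first $e^{(1-\eta)y^2/2}$ unsettled times and using Corollary 4.1 rules out unsettled $k$, w.h.p.

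Let $k$ be settled, and discard the event of probability $C(1-\alpha)^n$ above. On $B_k$ the fall is regular. If $B_k$ first fails at index $r$, then $g(k)$ is played for the first $r$ steps. Given $\mathcal F_{k+r}$, both $G_n$ and $W_i(k,n)$ then have law
$$\mathcal N\bigl(\lambda^{n-r}W_i(k,r),\,1-\lambda^{2(n-r)}\bigr).$$
So (14) bounds the probability of an irregular fall arising from $k$. Sum over $k<t$. □

Fix $z\in[y-1,y]$, and define the *excess* of a value $q$ as $y(-q-z)$. Let $S$ be a stopping time, and let $T$ be the first $z$-fall of any player after $S$. Put $L=\log(4N)$.

A *target*, chosen at time $S$, assigns to each profile $a$ a player $i(a)$ with $\mathcal U_{i(a)}(a)=u(a)$ and a number $\omega(a)\in[0,NL+3]$. The fall at $T$ is *on target* if:

- it is regular, with profile $a$, and no player switches in $(T-n,T)$;
- the updated value of player $i(a)$ has excess in $(\omega(a),\omega(a)+1)$;
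- every player's updated value has excess less than $\omega(a)+L$.

**Proposition 7.** Conditionally on $\mathcal F_S$:

(i) the sum of $\Psi(z+u(g(k)))$ over settled $k\in[S,T\wedge\zeta')$ has expectation at most $C$;

(ii) the probability that $T<\zeta'$ and some value updated at $T$ has excess above $\sqrt y$ is at most $Ce^{-\sqrt y/2}$;

(iii) with probability at least $c$, either $\zeta'\le T$ or the fall is on target.

**Proof.** Condition on $\mathcal F_k$ for a settled $k\in[S,T\wedge\zeta')$. Put $a=g(k)$ and $p=\Psi(z+u(a))$. Uniformly for bounded $h$,
$$\Psi(z+u(a)+h/y)=(e^{-h}+o(1))\,p.$$
By (13), $T=k+n$ is a regular fall with probability at most $(N+o(1))p$. It is regular with some excess above $\sqrt y$ with probability at most $Cpe^{-\sqrt y/2}$. By (13), (14) and a union bound over the other players, $T=k+n$ is on target with probability at least
$$p\,e^{-\omega(a)}\bigl(1-e^{-1}-Ne^{-L}-o(1)\bigr)\ge cp.$$
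The events $\{T=k+n\}$ are disjoint, so summing the last bound over $k$ gives (i).

By (7), $\mathbb P(T<(S+n)\wedge\zeta')\le e^{-cy^2}$. Every $z$-fall before $\zeta'$ is regular. Summing the second bound and using (i) therefore gives (ii). Comparing the first and third bounds gives $\mathbb P(S+n\le T<\zeta')\le C\,\mathbb P(\text{on target})$, which proves (iii). □

After an on-target fall with profile $a$, we give each player $l$ one of two instructions:

- *repeat*: play $a_l$ at step $T$;
- *abandon*: avoid $a_l$ at steps $T,\dots,T+n-1$.

The second is used only when $a_l$ is not greedy at $T$ and has value below $-z$. If it is not played, such an action stays non-greedy until the next $z$-fall. By (3), the instructions are obeyed until time $T+n$ or the next $z$-fall with probability at least $(\phi(1-\alpha)/2)^N$. By (7), a $z$-fall in $(T,T+n]$ before $\zeta'$ has probability $o(1)$.

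A *move* is an on-target fall followed by $n$ steps in which the instructions are obeyed and no $z$-fall occurs. We have shown that, with conditional probability at least $c$, a prescribed move either is completed or is interrupted by $\zeta'$. At the end of a move, the abandoned actions are buried, that is, stale and below $-z$. The repeated actions have value at least $-z$.

**Proposition 8.** Suppose the game has identical interests. Fix any profile $a^*$ and $\delta\in(0,1)$. Let $S$ be a stopping time at which all Q-values are at least $-z$. With conditional probability at least $c$, one of the following happens no later than the first subsequent excess above $\sqrt y$:

- $\zeta'$ is reached;
- $a^*$ is played at least $e^{(z+\mathcal U(a^*)-\delta)^2/2}$ times.

**Proof.** We prescribe a bounded number of moves, in stages $i=1,\dots,N$. Put $\omega_i=(N-i)L$. In stage $i$ take $i(a)=i$, which is allowed because all utilities agree, and
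$$\omega(a)=\omega_i+\mathbf 1\{a_i\ne a_i^*\}.$$
Player $i$ abandons and all other players repeat. The stage ends when all actions of player $i$ other than $a_i^*$ are buried. We check that the following properties hold between moves.

1. For each $l<i$, all actions other than $a_l^*$ are buried, with excess above $\omega_l+1$.
2. An action of player $i$ buried during this stage has excess in $(\omega_i,\omega_i+1)$ if it is $a_i^*$, and in $(\omega_i+1,\omega_i+2)$ otherwise.
3. All other values are at least $-z$, and every player has such a value.

By property 3, buried actions stay buried until the next $z$-fall. At that fall, all updated values have excess less than $\omega_i+1+L$, which is at most $\omega_l+1$ for $l<i$. So each player $l<i$ keeps $a_l^*$ greedy. For every $l\ne i$, repeating leaves the played value at least $-z$.

If player $i$ has another action of value at least $-z$, then the fallen action $a_i$ is not greedy, and the move buries it. Otherwise $a_i$ was its only unburied action. Since the stage has not ended, $a_i\ne a_i^*$. By property 2, $a_i^*$ now has the smallest excess and becomes greedy. It is played at step $T$, because $a_i$ is avoided and the remaining actions are stale. Its value is then at least $-z$, and the stage ends with this move.

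Thus stage $i$ takes at most $|\mathcal A_i|$ moves, and no excess exceeds $NL+1$. With probability at least $c$, all stages are completed or $\zeta'$ intervenes.

After the last stage, $a^*$ is played until the next $z$-fall or $\zeta'$. Let $J=\lceil e^{(z+\mathcal U(a^*)-\delta)^2/2}\rceil$. By (7) for the first $n$ steps and (5) afterwards, such a fall occurs within $J$ steps, and before $\zeta'$, with probability at most
$$ne^{-cy^2}+NJe^{-(z+\mathcal U(a^*)-\delta/2)^2/2}=o(1).\qquad\square$$

We state the main result in the original units.

**Theorem 9.** Consider a finite identical-interest game, and let $\mathcal U^*=\max_a\mathcal U(a)$. Under Assumption 3.1, almost surely, for every profile $a$,
$$\frac{V_a(k)}{k}=\exp\Bigl(-\bigl(\mathcal U^*-\mathcal U(a)+o(1)\bigr)\frac{\sqrt{2\log k}}{s}\Bigr)\quad\text{as }k\to\infty.\tag{15}$$
In particular, the globally optimal profiles have total limiting frequency one.

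**Proof.** Take $s=1$ and fix $\delta\in(0,1)$. Let $\tau(z)$ be the time of the first $z$-fall. By Propositions 2 and 6, w.h.p. $\tau(y)<\zeta'=t$.

Use Proposition 7(i) with $S=0$ and $z=y$. The expected number of settled $k<\tau(y)\wedge\zeta'$ with $g(k)=a$ is at most $C/\Psi(y+u(a))$. Before $\zeta$, the greedy profile is played at settled times. By Markov's inequality and Corollary 4.1, w.h.p.
$$V_a(\tau(y))\le e^{(y+u(a)+\delta)^2/2}.\tag{16}$$
This bound holds in every finite game.

For the lower bound, put $z_h=y-\delta+h/\sqrt y$ for integers $0\le h\le\delta\sqrt y$. By Proposition 7(ii) with $S=0$, w.h.p. the times $\tau(z_h)$ are strictly increasing.

For each $h$ with $2h+2\le\delta\sqrt y$, apply Proposition 8 with $a^*=a$, $S=\tau(z_{2h})$ and $z=z_{2h+1}$. Call this trial successful if $\tau(z_{2h})=\tau(z_{2h+1})$ or the conclusion of Proposition 8 holds. Each trial succeeds with conditional probability at least $c$. It is decided by time $\tau(z_{2h+2})$, when the next trial starts. So all trials fail with probability at most $e^{-c\sqrt y}$. Coincident times and interruption by $\zeta'$ have been excluded w.h.p. Hence w.h.p.
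$$V_a(\tau(y))\ge e^{(y+\mathcal U(a)-2\delta)^2/2}.\tag{17}$$

By Borel–Cantelli, almost surely (16) and (17) hold for all $a$ and all large $y\in\delta\mathbb N$. For $\tau(y)\le k<\tau(y+\delta)$, monotonicity of $V_a$ gives
$$\bigl|\sqrt{2\log V_a(k)}-y-\mathcal U(a)\bigr|\le2\delta.$$
Since $\max_aV_a(k)\le k\le|\mathcal A|\max_aV_a(k)$, we also have $|\sqrt{2\log k}-y-\mathcal U^*|\le2\delta+o(1)$. Letting $\delta\downarrow0$ along a sequence yields
$$\sqrt{2\log V_a(k)}=\sqrt{2\log k}-(\mathcal U^*-\mathcal U(a))+o(1).$$
Squaring gives (15). □

**Corollary 4.2.** If $\mathcal U$ is not constant and $\Delta$ is its smallest positive optimality gap, then almost surely
$$\sum_{h<k}\bigl(\mathcal U^*-\mathcal U(a(h))\bigr)=k\exp\bigl(-(\Delta+o(1))\sqrt{2\log k}/s\bigr).$$

This follows by summing (15), weighted by the gaps, over the suboptimal profiles.

*Remark 4.1.* To leading exponential order, (15) is the Gibbs law at temperature $s/\sqrt{2\log k}$, although the algorithm has no clock or temperature. In simulated annealing, admissible cooling schedules depend on the barriers between local optima, Hajek (1988). Barriers do not enter the leading term of (15).

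*Remark 4.2.* Noise and inertia are both needed. Suppose $\sigma=0$, the initial Q-values lie below all utilities, and the initial strategies are pure and greedy. Then the initial profile is played forever. Suppose instead that $\alpha=1$, and that two players with a common noisy reward start from the same Q-vector and the same pure strategy. Then they always choose the same action, and never find an off-diagonal optimum.

## 5. EXAMPLES

The climbing game of Claus and Boutilier (1998) has common utility
$$\begin{pmatrix}11&-30&0\\-30&7&6\\0&0&5\end{pmatrix}.$$
It is a standard hard case for independent learners. By Theorem 9, the profile worth $11$ has limiting frequency one for every $\sigma>0$. The strict equilibrium worth $7$ has frequency $\exp(-(4+o(1))\sqrt{2\log k}/s)$.

The routing example of Wang and Pavel (2014) uses $\alpha=1/2$, for which $\phi=\psi\approx0.2888$ and $\theta\approx0.594$. By Theorem 5, if travel costs are measured in Gaussian noise, each driver's preferred road changes $k^{\theta+o(1)}$ times. The exponent does not depend on the costs, the number of drivers, $\mu$ or $\sigma$.

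Our last example shows that Theorem 9 does not extend to all potential games. Consider a symmetric prisoner's dilemma, with action $1$ for cooperation, action $2$ for defection, and
$$\mathcal U_1(2,1)>\mathcal U_1(1,1)>\mathcal U_1(2,2)>\mathcal U_1(1,2).$$
This is a potential game. Its unique equilibrium and potential maximizer is $(2,2)$.

**Proposition 10.** If $Z_1=Z_2$, then $(1,1)$ has limiting frequency one, almost surely.

**Proof.** We establish the conclusion of Proposition 8 for $a^*=(1,1)$, with $u$ in place of $\mathcal U$. If some player cooperates in $a$, let $i(a)$ be a cooperator and put $\omega(a)=1$. At $(2,2)$, take $i(a)=1$ and $\omega(a)=3$. This is a valid target. Players whose value falls below $-z$ abandon, and the others repeat.

By (13), two players using the same action have the same excess up to $o(1)$, and a defector facing a cooperator does not fall. So a move at a profile other than $(2,2)$ buries action $1$ for each cooperator, with excess at most $2+o(1)$. It leaves both values of action $2$ at least $-z$.

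At the latest, the third move is therefore at $(2,2)$. Both values of action $2$ then get excess at least $3-o(1)$, so action $1$ becomes greedy for both players. This move buries action $2$ for both and leaves the values of action $1$ at least $-z$. The last paragraph of the proof of Proposition 8 now applies.

The proof of Theorem 9 then gives (17) for $(1,1)$, with $u$ in place of $\mathcal U$. Bound (16) holds for every profile, and $(1,1)$ is the unique maximizer of $u$. Taking $\delta$ small and applying Borel–Cantelli as before proves the claim. □

For comparison, noise-free $\epsilon$-greedy Q-learning selects defection as exploration vanishes, Dolgopolov (2024), Xu and Zhao (2026). Cooperation through other mechanisms is studied in Karandikar et al. (1998) and Banchio and Mantegazza (2022).

## 6. CONCLUSIONS

Gaussian utility noise changes the long-run behaviour of the unperturbed modified Q-learning algorithm. In every finite game it prevents absorption, with a switching exponent set by the inertia alone. In identical-interest games it makes the algorithm globally optimal, with Gibbs-like empirical frequencies.

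These results are asymptotic and concern frequencies of play. We give no finite-time bounds, and the transient can be very long when the utility range is large compared with $s$. The proofs also use a noise variance that is the same for all players and profiles. Other noise laws, and the profile selected in a general potential game, remain open.
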